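# Constant-Factor Approximation Algorithms for Survivable Multicommodity Flow over All Paths in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under shared path protection, each unit of flow has a primary path and a disjoint backup path, and flows with disjoint primaries may share backup capacity. Todimala and Ramamurthy gave $2(1+\omega)$-approximation algorithms for three fractional problems of this kind. They assume that the candidate path pairs and the groups that share capacity are fixed in advance. We remove both assumptions for symmetric networks, in which every arc has an opposite arc of equal capacity and cost, and one arc fails at a time. For all three problems we give a deterministic polynomial-time algorithm whose ratio, over all arc-disjoint path pairs and all ways of sharing, is an absolute constant (we prove 2000). The guarantee holds even against complete rerouting of all traffic after each failure. If the two arcs of a link fail together, a constant guarantee still holds when each primary is allowed two preplanned backups.**

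Keywords: Multicommodity Flow, Shared Path Protection, Linear Programming, Approximation Algorithms.

## I. Introduction

Survivable multicommodity flow problems ask how much traffic a capacitated network can carry when every route needs a backup. Todimala and Ramamurthy [1] formulated three of them. The *survivable maximum multicommodity flow* (SMMF) problem maximizes the total flow. The *survivable maximum concurrent flow* (SMCF) problem maximizes the common fraction of given demands that is delivered. Its *minimum cost* version (MC-SMCF) adds a budget.

The main theorem of [1] is a $2(1+\omega)$-approximation for SMMF in the framework of Garg and Könemann [2], with analogues for the other two problems. These results take two decisions as input. Each commodity has a short list of path pairs, and on each arc the pairs are already partitioned into groups that may share capacity. The ratio is measured against the best flow for those lists and partitions. The authors note that the problems become hard when all paths are allowed, and they leave the partitions to heuristics.

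The choice of paths is also the obstacle in related work. Column generation for failure-independent path protection leads to NP-hard pricing problems [3], [4], and heuristics such as [5] are used instead. The recent online guarantees of [6] are again relative to supplied candidate sets. Cohen and Nakibly [7] give polynomial algorithms for splittable variants of restorable throughput in MPLS networks. The closest approximation result is that of Chekuri, Gupta, Kumar, Naor and Raz [8], who obtain a constant factor for backup allocation against one failure. There, traffic takes a local detour around the failed link, so its backup route depends on the failure. We know of no earlier constant ratio for end-to-end shared protection in which both the paths and the sharing are optimized.

In this work we obtain such a ratio for the three fractional problems in symmetric networks under single arc failures. It follows from a structural theorem: any demand that can be completely rerouted after each failure can be carried with shared path protection in a constant multiple of the capacity.

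Our ratio and that of [1] refer to different optima. For given lists and partitions, the linear programs of [1] have polynomial size and can be solved exactly. Returning the better of that solution and ours is therefore at least as good as the restricted optimum, and within a constant of the unrestricted one. We do not treat hop limits, integral flows or general directed graphs, and we have not optimized the constant.

The proof uses three ideas from elsewhere. Letting one cycle protect several disjoint primaries is the idea behind the path-protecting $p$-cycles of Kodian and Grover [9]. We obtain the initial cycles from Seymour's theorem on sums of circuits [10]. Cutting a closed curve into better-behaved curves of comparable total length is the idea of the surgery lemma of Hernandez and Spector; see [11]. We prove the discrete version that we need. The main new steps are Lemmas 5–7, which bound the dual of the sharing problem without a logarithmic loss.

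Section II defines the problems. Section III sets up the linear programs and the cycles. Section IV gives the algorithm and proves the structural theorem. Section V derives the approximation ratios, Section VI treats links that fail in both directions, and Section VII concludes.

## II. Survivable Multicommodity Flow Problems

The network is a directed graph whose arcs come in opposite pairs $a,\bar a$. Such a pair is a *link*, and $G=(V,E)$ is the undirected graph of links, with $n=|V|$ and $E\neq\emptyset$. Parallel links are allowed. Arc $a$ has capacity $c(a)\ge0$ and cost $\kappa(a)\ge0$. The network is *symmetric* if $c(a)=c(\bar a)$ and $\kappa(a)=\kappa(\bar a)$ for all $a$. There are $k$ commodities $(s_i,t_i)$ with $s_i\ne t_i$. All data are rational, and all paths and cycles are simple.

### A. Survivable Flow under Shared Protection

A *path pair* $P=(p,q)$ of commodity $i$ consists of two arc-disjoint directed $s_i$–$t_i$ paths, the *primary* $p$ and the *backup* $q$. In particular, $q$ may use arcs opposite to those of $p$. A *sharing set* is a set of path pairs whose primaries are pairwise arc-disjoint.

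A *survivable flow* consists of amounts $w(P)\ge0$ and reservations $b(a,Q)\ge0$, for arcs $a$ and sharing sets $Q$, such that

$$\sum_{Q\ni P}b(a,Q)\ge w(P)\qquad\text{for all }P=(p,q)\text{ and }a\in q.$$

Its load on arc $a$ is

$$\mathrm{load}(a)=\sum_{P=(p,q):\,a\in p}w(P)+\sum_Q b(a,Q).$$

It is *feasible* if $\mathrm{load}\le c$. It *delivers* to commodity $i$ the total amount on the pairs of $i$.

SMMF maximizes the total amount delivered by a feasible survivable flow. SMCF maximizes $\lambda$ such that each commodity receives at least $\lambda$ times its given demand. MC-SMCF also requires $\sum_a\kappa(a)\,\mathrm{load}(a)\le B$.

Every solution of the programs in [1], for any lists and partitions, is a survivable flow in this sense. Conversely, cutting a rational survivable flow into equal small units puts it in the partition form of [1], with repeated path pairs.

Sharing can change the optimum by a large factor. Take a ring with unit capacities and one commodity from each node to its clockwise neighbor. With sharing the total flow is $n$. Without sharing it is at most $n/(n-1)$, since each pair uses $n-1$ of the $n$ counterclockwise arcs.

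### B. Reroutable Demands

A vector $d=(d_1,\dots,d_k)\ge0$ is *reroutable* in arc capacities $g$ if, for every arc $f$, there is an ordinary multicommodity flow that delivers $d$, respects $g$ and avoids $f$. This condition on $(d,g)$ is expressed by a linear system of polynomial size.

The vector delivered by a survivable flow is reroutable in its load vector. Indeed, when $f$ fails, move each pair with $f\in p$ to its backup. At most one member of each sharing set moves, so the reservations suffice.

## III. Approximation Technique for LP Problems

### A. Approximation Basis

We use the following standard consequence of the ellipsoid method [12], [13].

**Lemma 1.** *Consider a covering or packing linear program with polynomially many rows and implicitly given columns of polynomial encoding length. In the packing case, assume that no column is zero. Let $\tau>0$. Suppose that a polynomial-time routine finds a violated dual constraint for every nonnegative dual vector of value at least $\tau$ (covering) or at most $\tau$ (packing). Then a basic feasible primal solution of value less than $\tau$ (covering) or more than $\tau$ (packing) can be found in polynomial time.*

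*Proof.* Run the ellipsoid method on the dual constraints together with the bound $\tau$ on the dual value. It certifies that this system is empty using polynomially many columns. The dual restricted to these columns is feasible, and its optimum does not meet the bound. Solve the primal restricted to the same columns and apply duality. ∎

We also use an elementary fact.

**Interval fact.** *Take an inclusion-minimal family of subpaths of a path that covers a given set of links, and order it along the path. Members two or more places apart are node-disjoint. In particular, each link lies in at most two members.*

Indeed, if two such members shared a node, their union would contain the members between them.

### B. Primal-Dual Formulation

From here to the end of Section IV, fix a vector $d\neq 0$ that is reroutable in $g$. For the link $e=\{a,\bar a\}$ put

$$h(e)=g(a)+g(\bar a).$$

Delete the links with $h(e)=0$ and the commodities with $d_i=0$.

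Let $\ell$ assign a positive length to each link, and let $\mathrm{dist}$ be the resulting distance in $G$. Let $p_i$ be a shortest $s_i$–$t_i$ path, and put $u(e)=\sum_{i:e\in p_i}d_i$. Since $d$ can be routed within $g$,

$$\ell\cdot u\le\ell\cdot h.\tag{1}$$

For a subgraph $X$, the *span* $\sigma_i(X)$ is the subpath of $p_i$ between its first and last nodes in $X$. It is empty if there are no such nodes. For a path $T$, we write $T[v,v']$ for its subpath between $v$ and $v'$.

A *column* is a pair $(F,I)$, where $F$ is a cycle of $G$ and $I$ is a set of commodities whose paths $p_i$ are pairwise node-disjoint. The primal program $\mathcal P_\ell$ is

$$\text{Minimize }\sum_{(F,I)}\ell(F)\,y(F,I)$$

$$\forall i,\ \forall z\in p_i:\quad\sum_{(F,I):\ i\in I,\ z\in\sigma_i(F)}y(F,I)\ge d_i,\qquad y\ge0.$$

Its dual has a weight $\Delta_i(z)\ge0$ for each link $z\in p_i$. Write $\Delta_i(J)$ for the total weight of a subpath $J$ of $p_i$. The dual $\mathcal D_\ell$ is

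$$\text{Maximize }\sum_i d_i\,\Delta_i(p_i)$$

$$\forall (F,I):\quad\sum_{i\in I}\Delta_i(\sigma_i(F))\le\ell(F).\tag{2}$$

**Lemma 2.** *From a feasible solution $y$ of $\mathcal P_\ell$ one can construct, in polynomial time, a survivable flow that delivers $d$. Its load on each arc of link $e$ is at most*

$$L(e)=u(e)+\sum_{(F,I):\,e\in F}y(F,I),$$

*and the primaries in each sharing set that it uses are node-disjoint.*

*Proof.* Fix $i$. Remove the arcs of $p_i$ and give their opposite arcs capacity $d_i$. Give both arcs of every other link $e$ the capacity $\sum_{(F,I):\,i\in I,\,e\in F}y(F,I)$.

Let $X$ be a node set containing $s_i$ but not $t_i$. If $p_i$ ever enters $X$, an opposite arc of capacity $d_i$ leaves $X$. Otherwise $p_i$ has exactly one link $z$ in the cut. A cycle $F$ with $z\in\sigma_i(F)$ then has nodes on both sides, so it crosses the cut on some link other than $z$. By the constraint for $(i,z)$, the cut again has capacity at least $d_i$. Hence there is an $s_i$–$t_i$ flow of value $d_i$. Decompose it into backups for the primary $p_i$.

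Now fix an arc $a$ of a link $e$. A commodity with $e\in p_i$ uses $a$ either for its primary or for its backups, in total at most $d_i$. Give these commodities unshared capacity, at most $u(e)$ in all.

For each column with $e\in F$, take a segment of length $y(F,I)$ and give a copy to every $i\in I$. Each remaining commodity packs its backups through $a$ into its own copies, which have enough total length. Cut each segment at all the breakpoints of its copies. Each part carries at most one pair from each commodity of $I$. These pairs form a sharing set, for which we reserve the length of the part. ∎

### C. Covering the Primaries by Cycles

Seymour's theorem [10] states that a vector $u'\ge0$ on the links is a nonnegative combination of incidence vectors of cycles if and only if

$$u'(e)\le u'(\delta\setminus\{e\})\qquad\text{for every cut }\delta\text{ and every }e\in\delta.\tag{3}$$

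These inequalities can be separated by minimum cut computations. Thus a combination with polynomially many cycles can be found in polynomial time, by the algorithmic Carathéodory theorem [12] applied to the slice $\sum_e u'(e)=1$.

The next lemma passes through local detours around single links, as in the model of [8].

**Lemma 3.** *In polynomial time one can find cycles $C$ with weights $\mu(C)>0$ such that $\sum_{C\ni z}\mu(C)\ge u(z)$ for every link $z$, and $\sum_C\mu(C)\ell(C)\le2\,\ell\cdot h$.*

*Proof.* Let $z$ belong to a cut $\delta$. The paths $p_i$ through $z$ that contain another link of $\delta$ have total demand at most $u(\delta\setminus\{z\})$. Every other path through $z$ has its terminals separated by $\delta$. For each direction across $\delta$, consider the failure of the arc of $z$ in that direction. Reroutability shows that the separated demand is at most $h(\delta\setminus\{z\})$ in total. Hence

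$$u(z)\le(u+h)(\delta\setminus\{z\}).$$

So $u'=u+h$ has the following property: for each link $z$, the graph $G-z$ with capacities $u'$ carries a flow of value $u(z)$ between the ends of $z$. By linear programming, minimize $\sum_e u'(e)$ over all vectors with this property and $u\le u'\le u+h$.

Suppose that the minimizer violates (3), so $u'(e)>\nu=u'(\delta\setminus\{e\})$ for some $e\in\delta$. The flow for $e$ shows that $\nu\ge u(e)$. For $z\ne e$, take an acyclic flow for $z$. If $z\in\delta$, its value is $u(z)\le u'(z)\le\nu$. If $z\notin\delta$, its net flow across $\delta$ is zero. In both cases it puts at most $\nu$ on $e$. We could therefore lower $u'(e)$ to $\nu$, a contradiction.

Decompose $u'$ into cycles. By (1), $\ell\cdot u'\le2\,\ell\cdot h$. ∎

### D. Taut Pieces

A path $T$ is *taut* if $\ell(T[v,v'])\le2\,\mathrm{dist}(v,v')$ for all nodes $v,v'$ of $T$. Subpaths of taut paths are taut. A *piece* is a pair $(F,T)$, where $F$ is a cycle and $T\subset F$ is a taut path with at least one link. The *length* of the piece is $\ell(F)$.

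**Lemma 4.** *Given a cycle $C$, one can find in polynomial time pieces of total length at most $15\,\ell(C)$ such that every link of $C$ that lies on some $p_i$ belongs to the taut path of one of them.*

*Proof.* Let $C$ have nodes $v_0,v_1,\dots,v_r=v_0$ and links $z_t=v_{t-1}v_t$. We construct taut paths $S_t$ from $v_0$ to $v_t$, starting with the trivial path $S_0$.

Given $S=S_{t-1}$, temporarily halve the lengths of its links. Under the halved lengths, every subpath of $S$ is a shortest path. This is because, by tautness, any path between two nodes of $S$ that uses no link of $S$ is at least half as long as the corresponding subpath of $S$.

Take a shortest $v_0$–$v_t$ path under the halved lengths, and let $v$ be its last node on $S$. We may replace its part before $v$ by $S[v_0,v]$. Call the result $S_t$ and its part after $v$ the path $N_t$. Put $O_t=S[v,v_{t-1}]$. Halving changes lengths by a factor of at most two, so $S_t$ is taut.

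Comparing $S_t$ with the walk $S$ followed by $z_t$ gives

$$\ell(N_t)\le\tfrac12\ell(O_t)+\ell(z_t).$$

Both $S_0$ and $S_r$ are trivial, so $\sum_t\ell(N_t)=\sum_t\ell(O_t)$. Each of these sums is therefore at most $2\ell(C)$.

The paths $O_t$ and $N_t$ share only $v$, so their union is a path from $v_{t-1}$ to $v_t$. Either this path is $z_t$ itself, or together with $z_t$ it forms a cycle $F_t$. In the first case put $F_t=\emptyset$. Then $\sum_t\ell(F_t)\le5\ell(C)$.

Modulo two, $F_t=S_{t-1}+S_t+z_t$. Summing over $t$ shows that every link of $C$ lies in some $F_t$. For each nonempty $F_t$, output those of $(F_t,O_t)$, $(F_t,N_t)$ and $(F_t,z_t)$ that are pieces. The paths $O_t$ and $N_t$ are taut, and so is $z_t$ if it lies on a shortest path $p_i$. ∎

Apply Lemma 4 to each cycle $C$ of Lemma 3, and give the resulting pieces the weight $\mu(C)$. We call them *root pieces*. Their weighted total length is at most $30\,\ell\cdot h$. For every link $z$, the root pieces whose taut path contains $z$ have total weight at least $u(z)$.

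## IV. Protecting a Reroutable Demand

Let $K=114$, and let $\Delta\ge0$ be a dual vector, not necessarily feasible. A link $z\in p_i$ is *heavy for $i$* if every subpath $J$ of $p_i$ containing $z$ satisfies $\Delta_i(J)\ge K\ell(J)$.

Commodity $i$ is *active* on a piece $(F,T)$ if $T$ contains a link that is heavy for $i$. Its *hull* $H_i(T)$ is then the smallest subpath of $T$ that contains all nodes of $p_i$ on $T$. Its *value* is

$$W_i(T)=\Delta_i(\sigma_i(T)).$$

A *separated family* on the piece is a set of active commodities with pairwise node-disjoint hulls. Its value is the sum of the values of its members. The paths of a separated family may still meet away from $T$.

### A. The Algorithm

The *candidates* are the root pieces and the following further pieces. For a root piece $(F,T)$, a commodity $i$ and two nodes $v,v'$ common to $T$ and $p_i$, suppose that $p_i[v,v']$ and $T[v,v']$ together form a cycle $F'$. Then $(F',T[v,v'])$ is a candidate. There are at most $kn^2$ of these for each root piece.

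**Test$(\Delta)$**

1. For each candidate $(F,T)$, find a separated family of maximum value.
2. If one has value greater than $3\ell(F)$, return a violated constraint (2) by Lemma 5. Otherwise report that $\Delta$ *passes*.

**Design$(\ell)$**

1. Compute the shortest paths $p_i$, the root pieces and the candidates.
2. Apply Lemma 1 to $\mathcal P_\ell$, with routine Test and $\tau=949\,\ell\cdot h$.
3. Return the survivable flow and the vector $L$ of Lemma 2.

**Protect$(d,g)$**

1. Consider the packing program whose columns are the possible outputs $L$ of Design:
$$\text{Maximize }\sum_L\theta_L\quad\text{subject to}\quad\sum_L\theta_LL\le h,\quad\theta\ge0.$$
2. Apply Lemma 1 with $\tau=1/1000$, using Design to find violated dual constraints.
3. Return the average of the corresponding survivable flows, with weights proportional to $\theta_L$.

### B. The Analysis

We first justify Step 2 of Test. We then show that every vector that passes has small dual value.

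**Lemma 5.** *Given any piece $(F,T)$ and a separated family $I$ on it of value greater than $3\ell(F)$, a violated constraint (2) can be found in polynomial time.*

*Proof.* We use induction on $|I|$. Write $W_i=W_i(T)$, and order $I$ by the positions of the hulls along $T$.

Say that two members $i,j$ *meet* if $p_i$ and $p_j$ share a node. Such a node is not on $T$, since the hulls are disjoint. From it, follow $p_i$ until it first reaches $T$, at a node $v\in H_i(T)$. Likewise follow $p_j$ to a node $v'\in H_j(T)$. Let $m$ be the common node of these two subpaths that is closest to $v$ along $p_i$. Then

$$F'=p_i[v,m]\cup p_j[m,v']\cup T[v,v']$$

is a cycle, and $(F',T[v,v'])$ is a piece.

Fix one such piece for each pair that meets. Name the pair so that

$$\rho=\ell(p_i[v,m])\ge\ell(p_j[m,v']),$$

and say that $i$ *leads* $j$. Tautness gives $\ell(T[v,v'])\le4\rho$, so $\ell(F')\le6\rho$.

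If the constraint for $(F',\{i\})$ is violated, return it. Otherwise $\Delta_i(p_i[v,m])\le6\rho$. The union of $\sigma_i(T)$ and $p_i[v,m]$ is a subpath of $p_i$. It contains a link that is heavy for $i$ and has length at least $\rho$. Hence $W_i+6\rho\ge K\rho$, that is,

$$\rho\le W_i/108.$$

The members of $I$ strictly between $i$ and $j$ have their hulls inside $T[v,v']$. They form a smaller separated family on $(F',T[v,v'])$, with unchanged values. If its value exceeds $3\ell(F')$, recurse on that family alone and return the answer. Otherwise its value is at most

$$18\rho\le W_i/6.\tag{4}$$

Suppose now that no pair has produced an answer. For each $i\in I$ and each side of $i$, take the farthest member on that side that $i$ leads, if there is one. Mark all members strictly between the two. By (4), the marked members have total value at most $\frac13\sum_{i\in I}W_i$. The unmarked members therefore have value greater than $2\ell(F)$.

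If two members meet, all members between them are marked. So two unmarked members can meet only if they are consecutive among the unmarked ones. Split the unmarked members alternately into two classes. In each class the paths are pairwise node-disjoint, and one class $I'$ has value greater than $\ell(F)$. Since $\sigma_i(T)\subseteq\sigma_i(F)$, the constraint for $(F,I')$ is violated.

Each call does polynomial work and makes at most one recursive call, on a smaller family. ∎

In Lemmas 6–8 assume that $\Delta$ passes. Thus on every candidate $(F,T)$,

$$\sum_{i\in I}W_i(T)\le3\ell(F)\qquad\text{for every separated family }I.\tag{5}$$

A hull can contain links that are not on the commodity's path. The next lemma hands such links to smaller pieces.

**Lemma 6.** *There is a finite multiset $\Pi$ of candidates $\pi=(F_\pi,T_\pi)$, with weights $\mu_\pi>0$ and link sets $R_\pi\subseteq T_\pi$, such that:*

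*(a) $\sum_{\pi:\,z\in R_\pi}\mu_\pi\ge u(z)$ for every link $z$;*

*(b) $\sum_\pi\mu_\pi\,\ell(F_\pi)\le60\,\ell\cdot h$;*

*(c) if $i$ is active on $\pi$ and $z\in R_\pi$ lies in $H_i(T_\pi)$, then $z\in p_i$.*

*Proof.* Consider a candidate $(F,T)$. An *ear* is a subpath of $p_i$, for some active $i$, that has both ends on $T$, has no inner node on $T$, and is not a link of $T$. Its *base* is the subpath of $T$ between its ends. Since $p_i$ is a shortest path, an ear is no longer than its base.

Let $U$ be the set of links in the bases of ears, and let $R$ be the set of remaining links of $T$.

This set $R$ satisfies (c). If $z\in H_i(T)$, then $p_i$ has nodes of $T$ on both sides of $z$. Two consecutive visits of $p_i$ to $T$ therefore lie on opposite sides of $z$. They are joined either by $z$ or by an ear whose base contains $z$. The second case is impossible for $z\in R$.

We next bound $\ell(U)$. For an active $i$, both ends of the hull lie in $\sigma_i(T)$, and this span contains a heavy link. Hence

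$$\ell(H_i(T))\le2\,\ell(\sigma_i(T))\le\frac2K\,W_i(T).$$

The hulls cover $U$. By the interval fact, a minimal subfamily of hulls covering $U$ splits into two separated families. Inequality (5) gives

$$\ell(U)\le\frac{12}{K}\,\ell(F).$$

Choose a minimal family of ears whose bases cover $U$. Each chosen ear forms a cycle with its base. This cycle, with the base as its taut path, is a candidate, which we call a *child* of $(F,T)$. A link lies in at most two chosen bases, so the children have total length at most

$$4\ell(U)\le\frac{48}{K}\,\ell(F)<\frac12\,\ell(F).$$

Start from the root pieces and repeat this construction, giving each child the weight of its parent. The total length halves in each generation, and cycle lengths are bounded away from zero, so the process ends. Let $\Pi$ contain the roots and all their descendants, each with its set $R$.

The weighted total length is at most twice that of the roots, which proves (b). Every link of a taut path lies either in its set $R$ or in the taut path of a child. It therefore lies in the set $R$ of the root or of some descendant, which proves (a). ∎

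We now assign commodities to pieces so that hulls overlap only boundedly. We use Kakutani's theorem [14]: a correspondence from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. This step belongs only to the analysis.

**Lemma 7.** *Let $\Delta_i^{\rm hv}$ be the total weight $\Delta_i$ of the links that are heavy for $i$. Then*

$$\sum_i d_i\,\Delta_i^{\rm hv}\le12\sum_{\pi\in\Pi}\mu_\pi\,\ell(F_\pi).$$

*Proof.* A *cover* for $i$ is an inclusion-minimal set of pieces of $\Pi$, on each of which $i$ is active, whose spans $\sigma_i(T_\pi)$ contain all links heavy for $i$. Covers exist by Lemma 6(a).

A *profile* chooses a probability distribution on the covers of each commodity. Given a profile, let $x_{i\pi}$ be $d_i$ times the probability that the cover of $i$ contains $\pi$. For $z\in R_\pi$ put

$$\Lambda(\pi,z)=\sum_{i:\,z\in p_i}x_{i\pi}.$$

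If $z\in R_\pi$ and $z\in p_i$, then $z\in\sigma_i(T_\pi)$. By the interval fact, a cover for $i$ has at most two pieces whose spans contain $z$. Consequently

$$\sum_{\pi:\,z\in R_\pi}\Lambda(\pi,z)\le2u(z)\le2\sum_{\pi:\,z\in R_\pi}\mu_\pi.\tag{6}$$

Call $\pi$ *open to $i$* if some link $z\in R_\pi$ is heavy for $i$ and has $\Lambda(\pi,z)\le2\mu_\pi$. Call such a link a *witness*. By (6), every link heavy for $i$ is a witness on some piece. The pieces open to $i$ therefore include a cover.

Map each profile to the set of profiles supported on covers that consist of open pieces. This set is nonempty and convex. The correspondence has a closed graph, since being open to $i$ is a finite union of closed conditions on the profile. Take a fixed point. Whenever $x_{i\pi}>0$, commodity $i$ then has a witness on $\pi$. Fix one for each such pair.

Let $v$ be a node of $T_\pi$. Consider the commodities with $x_{i\pi}>0$ whose hulls contain $v$. Among those whose witness lies to the left of $v$, let $z$ be the witness closest to $v$. Each of their hulls contains both $v$ and its own witness, so it contains $z$. By Lemma 6(c), each of their paths contains $z$. Their amounts $x_{i\pi}$ thus sum to at most $\Lambda(\pi,z)\le2\mu_\pi$. The same holds on the right, so

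$$\sum_{i:\,v\in H_i(T_\pi)}x_{i\pi}\le4\mu_\pi\qquad\text{for every node }v\text{ of }T_\pi,$$

where the sum is over active commodities.

The incidence matrix of nodes and subpaths of a path is totally unimodular. Hence the vector $(x_{i\pi}/4\mu_\pi)_i$ is a convex combination of indicator vectors of separated families. By (5),

$$\sum_i x_{i\pi}W_i(T_\pi)\le12\,\mu_\pi\,\ell(F_\pi).$$

Finally, the spans in a cover contain all the heavy links, so $d_i\Delta_i^{\rm hv}\le\sum_\pi x_{i\pi}W_i(T_\pi)$. Sum over $i$. ∎

**Lemma 8.** *If $\Delta$ passes, then $\sum_i d_i\Delta_i(p_i)\le948\,\ell\cdot h$.*

*Proof.* Each link of $p_i$ that is not heavy for $i$ lies in a subpath $J$ with $\Delta_i(J)<K\ell(J)$. Take a minimal family of such subpaths covering these links. By the interval fact, their total weight is at most $2K\ell(p_i)$. By (1), these links contribute at most $228\,\ell\cdot h$ to the dual value. By Lemmas 7 and 6(b), the heavy links contribute at most $720\,\ell\cdot h$. ∎

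**Theorem 1.** *In a network whose arcs come in opposite pairs, let $d$ be reroutable in $g$. A deterministic polynomial-time algorithm finds a survivable flow that delivers $d$ and satisfies*

$$\mathrm{load}(a)\le1000\,\bigl(g(a)+g(\bar a)\bigr)\qquad\text{for every arc }a.$$

*The primaries in each sharing set that it uses are pairwise node-disjoint.*

*Proof.* The case $d=0$ is trivial. Otherwise run Protect.

By Lemma 8, a dual vector of value at least $949\,\ell\cdot h$ does not pass, so Test returns a violated constraint. By Lemma 1, Design finds a solution of $\mathcal P_\ell$ of value less than $949\,\ell\cdot h$. Together with (1), this gives

$$\ell\cdot L<950\,\ell\cdot h\qquad\text{for every positive }\ell.\tag{7}$$

The dual of the packing program in Protect minimizes $\ell\cdot h$ over $\ell\ge0$, subject to $\ell\cdot L\ge1$ for every column $L$. Suppose that $\ell\cdot h\le1/1000$. Add the same positive number to all entries of $\ell$ to obtain $\ell'$ with $\ell'\cdot h=1/950$. By (7), Design$(\ell')$ returns a vector with $\ell\cdot L\le\ell'\cdot L<1$, which is a violated constraint.

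Lemma 1 now gives $\sum_L\theta_LL\le h$ with $\sum_L\theta_L>1/1000$. A convex combination of survivable flows delivering $d$ is again such a flow, and it uses the same sharing sets. The returned flow therefore has load at most $1000\,h(e)$ on each arc of link $e$. The running time is checked below. ∎

### C. Running Time

For a given $\ell$, Lemmas 3 and 4 produce polynomially many root pieces, so there are polynomially many candidates. Test determines the heavy links by examining all subpaths of each $p_i$. It then solves one weighted interval scheduling problem per candidate and invokes Lemma 5 at most once. Thus Test and Design run in polynomial time. The multiset $\Pi$ and the fixed point are never computed.

The outer use of Lemma 1 requires a bound on the encoding length of $L$ that is independent of $\ell$. The constraint matrix of $\mathcal P_\ell$ has entries 0 and 1 and at most $kn$ rows, and its right-hand sides are the numbers $d_i$. A basic solution therefore has encoding length polynomial in the original input, and so does $L$. Also $L\ge u\ne0$. Hence Protect runs in polynomial time and returns polynomially many path pairs and sharing sets.

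## V. The SMMF, SMCF and MC-SMCF Problems

**Theorem 2.** *In symmetric networks, the fractional SMMF, SMCF and MC-SMCF problems, over all arc-disjoint path pairs and all sharing sets, have deterministic polynomial-time $2000$-approximation algorithms. All capacities and the budget are respected. The ratio also holds against the optimum with complete rerouting after each single arc failure.*

*Proof.* Optimize the objective of the problem over all pairs $(d,g)$ such that $0\le g\le c$ and $d$ is reroutable in $g$. For MC-SMCF, add the constraint $\sum_a\kappa(a)g(a)\le B$. This is a linear program of polynomial size. By Section II-B, its optimum is at least that of the survivable flow problem.

Apply Theorem 1 to an optimal pair $(d,g)$, and divide the resulting flow and reservations by $2000$. The load on arc $a$ becomes at most

$$\tfrac12\bigl(g(a)+g(\bar a)\bigr)\le c(a).$$

Since costs are symmetric, the total cost is at most $\sum_a\kappa(a)g(a)$. The flow delivers $d/2000$. ∎

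If we assume only $c(\bar a)\le\beta\,c(a)$ for every arc, the same proof gives the ratio $1000(1+\beta)$ for SMMF and SMCF.

## VI. Application to Links That Fail in Both Directions

A fiber cut usually disables both arcs of a link. A backup that uses an arc opposite to its primary can then fail together with that primary. A second backup resolves this.

**Corollary 1.** *Let $G$ be an undirected network in which both directions of link $e$ share the capacity $c(e)$. Suppose that $d$ can be routed within $c$ after the deletion of any one link. Then in polynomial time one can route $d/4000$ fractionally within $c$ and assign two link-disjoint backups to each primary, with the following property. After any single link failure, the affected flows can each move to one of their two backups, all other flows stay in place, and no capacity is exceeded.*

*Proof.* Give both arcs of $e$ the capacity $g=c(e)$. Then $d$ is reroutable in $g$. Theorem 1 gives load at most $2000\,c(e)$ on each arc, and hence at most $4000\,c(e)$ on the link. Divide by $4000$.

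For a pair $(p,q)$, cancel opposite arcs in $p\cup q$, as in Suurballe's algorithm [15]. What remains is an integral flow of value two that uses each link at most once. It contains two link-disjoint $s_i$–$t_i$ paths, which we take as the backups.

When a link of $p$ fails, at least one of these paths survives. It uses only arcs of $p$, which this flow already holds, and arcs of $q$. The primaries in a sharing set are node-disjoint, so at most one member of the set is affected. The reservations on the arcs of $q$ therefore suffice. ∎

## VII. Conclusions

In symmetric networks under single arc failures, fractional shared path protection is within a constant factor of complete rerouting. Paths and sharing sets that achieve this factor can be found in polynomial time. This gives constant ratios for the three problems of [1] without fixed path lists or partitions.

Our constant is large, and the algorithm relies on the ellipsoid method, so a small constant and a fast algorithm remain to be found. For links that fail in both directions, we have proved a constant factor only with two backups per primary. Our argument does not settle whether one link-disjoint backup suffices.
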